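# Compression Can Be Necessary for KNN: A Polynomial Stone Lemma and Near-Optimal Linear Projections under Mean-Square Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for the *k-nearest neighbor* (KNN) estimator on randomly projected data usually treat uncompressed KNN as the ideal. We show that compression can instead be what makes KNN work. We consider bounded responses, features in Hilbert space whose balls of radius $r\le1$ have mass at least $r^m$ with $m\ge3$, and regression functions that are smooth of order $\alpha\le1$ in mean square. No estimator has worst-case risk of smaller order than $\psi_n=n^{-2\alpha/(2\alpha+m)}$.

On this class, uncompressed KNN can be inconsistent however a global $k$ is tuned. After a Gaussian projection to $d$ dimensions, the worst-case risk with the best preset $k$ is $\psi_n\exp\Theta(\min\{d+\frac{\log n}{d},\log n\})$, so the best $d$ has order $\sqrt{\log n}$. Randomly rescaling the rows lowers the excess factor to $\exp O((\log n)^{1/3}(\log\log n)^{2/3})$. No data-independent linear map with preset $k$ does better than $\exp\Omega((\log n)^{1/3})$.

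The main tool holds for all point sets: one random linear map of $\mathbb R^d$ reduces the constant in Stone's lemma from exponential to $O(d^3\log d)$ in expectation.

## 1 Introduction

KNN is often run on a random projection of the data to save time and storage. Zhang and Li (2023) ask how its generalization error depends on the projection dimension $d$. For Hölder regression functions, their bounds improve with $d$ and approach those of uncompressed KNN. They also observe that projection sometimes improves accuracy, which such bounds cannot explain.

We study a larger class, in which smoothness holds only in mean square. For this class we determine how the worst-case error depends on $d$, and, nearly, the best error that any data-independent linear map can give.

### 1.1 Random Projections

A Gaussian projection to order $\log n$ dimensions nearly preserves the distances among $n$ points (Johnson and Lindenstrauss, 1984). In fewer dimensions it has distortion $n^{O(1/d)}$ (Matoušek, 1990). On doubling sets, fewer dimensions suffice to preserve a nearest neighbor approximately (Indyk and Naor, 2007). Projection is also known to regularize linear discriminants (Durrant and Kabán, 2015).

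### 1.2 KNN: Literature Review

Stone (1977) proved that KNN is universally consistent in $\mathbb R^d$. His geometric lemma says that a point is among the $k$ nearest neighbors of at most $ke^{O(d)}$ others. Points that are selected very often are called *hubs* (Radovanović et al., 2010).

In Hilbert space, hubs make KNN inconsistent (Preiss, 1979; Cérou and Guyader, 2006). Pestov (2025) characterizes the complete separable metric spaces in which this happens, and Györfi et al. (2026) study it through the distribution of a selected neighbor. Consistency can be recovered by a data-driven truncation (Biau et al., 2005), by a discontinuous map to the line (Pestov, 2013), or by changing the estimator (Hanneke et al., 2021). Rates in terms of intrinsic dimension are known under uniform smoothness (Kpotufe, 2011; Xue and Kpotufe, 2018).

### 1.3 KNN + Random Projections

Kabán (2015) and Li and Li (2019) analyze compressed 1-NN. Reeve and Brown (2017) obtain minimax rates on manifolds, and Zhang and Li (2023) treat general $k$ under an entropy condition. These works choose $d$ large enough to keep the geometry of the data. A faithful projection also keeps the hubs, and this is the effect that we quantify.

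### 1.4 Summary of Our Contributions

- We prove **a polynomial form of Stone's lemma**. After one data-independent random linear map of $\mathbb R^d$, any given point of any finite set has $O(kd^3\log d)$ reverse neighbors in expectation (Theorem 1).
- Under the lower mass bound and mean-square smoothness of Section 2, we determine **the effect of the Gaussian projection dimension** on the worst-case risk with preset $k$, up to constants in the exponent (Theorem 2).
- In the same setting, we find **the smallest excess factor over all data-independent linear maps**, up to $(\log\log n)^{2/3}$ in the exponent. The usual Gaussian matrix does not attain it (Theorems 3 and 4).
- We give one noiseless problem of this kind on which **uncompressed KNN fails for all $k$ simultaneously**, while compressed KNN converges polynomially fast (Theorem 5).

## 2 Problem Setting

**Notations.** Fix an integer $m\ge3$ and $\alpha\in(0,1]$. Positive constants $c,C$ may change from line to line. They depend only on $m$ and $\alpha$, and in Section 3 they are absolute. We write $\|\cdot\|$ for Euclidean and operator norms and $\mathbb B(x,r)$ for a closed ball.

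Let $(X,Y)\in\ell_2\times[-1,1]$, which covers every ambient space $\mathbb R^p$. Let $\mu$ be the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$. Given i.i.d. samples $(X_s,Y_s)_{s=1}^n$, the estimator has two stages.

- **Stage I.** Apply a random linear map $\mathbf A$, independent of the data, to the samples and the query. The standard choice is the matrix $\mathbf G_d$ with $d$ rows and i.i.d. $\mathsf N(0,1/d)$ entries. The series $\mathbf G_dx$ converges almost surely for each $x\in\ell_2$.
- **Stage II.** Let $f_{n,k}(x)$ be the mean response of the $k$ samples whose images are closest to $\mathbf Ax$, with ties broken by index. The classifier is $g_{n,k}=\operatorname{sign}f_{n,k}$.

**Assumption 1 (lower mass bound).** We have $\mu(\mathbb B(x,r))\ge r^m$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$.

**Assumption 2 (mean-square smoothness).** For every $r>0$ there is a function $G_r\ge0$ with $\mathbb EG_r(X)^2\le r^{2\alpha}$ such that
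$$|f(x)-f(x')|\le G_r(x)+G_r(x')\qquad\text{for }x,x'\in\operatorname{supp}\mu,\ \|x-x'\|\le r .$$

Up to normalization, Assumption 1 is the intrinsic dimension condition of Xue and Kpotufe (2018). Assumption 2 is a scale-by-scale version of the Sobolev condition of Hajłasz (1996); Ashlagi et al. (2021) study a related average smoothness. It covers Hölder functions and Hajłasz–Sobolev functions of norm at most one. It also covers noiseless two-class problems whose classes are more than $r$ apart after mass $r^{2\alpha}/4$ is deleted.

Let $\mathcal P$ be the class of distributions satisfying both assumptions, and put
$$R_n(\mathbf A)=\min_{1\le k\le n}\ \sup_{\mathcal P}\ \mathbb E\big(f_{n,k}(X)-f(X)\big)^2,\qquad \psi_n=n^{-\frac{2\alpha}{2\alpha+m}} .$$
The expectation includes $\mathbf A$, and $k$ is preset. Since $\mathcal P$ contains Hölder regression on an $m$-dimensional cube, every estimator has worst-case risk at least $c\psi_n$, even with the raw data (Stone, 1982).

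**Definition 1 (reverse degree).** For a finite list $V$ of points and a point $y$, let $\deg_k(y;V)$ count the entries $x\ne y$ of $V$ such that fewer than $k$ other entries are strictly closer to $x$ than $y$ is.

## 3 Properties of Reverse Neighbors

### 3.1 Technical challenge

Stone's argument covers $\mathbb R^d$ by $5^d$ cones with apex $y$ and angular diameter below $60^\circ$. Each cone contributes at most $k$, so
$$\deg_k(y;V)\le5^dk.\tag{1}$$
There are exponentially many unit vectors at mutual angles of at least $60^\circ$ (Wyner, 1965). Hence the worst case stays exponential after any fixed invertible linear map.

We use polynomially many cones, which must then be very wide. The part of a wide cone below a point $x$ does not fit in the ball $\mathbb B(x,\|x-y\|)$. It does fit after a shear and a stretch in one direction, and these change volume by only about $\sqrt d$. Each $x$ needs a different shear and stretch. We therefore draw the linear map from a law that is almost invariant under all of them, in the manner of a Følner set (Følner, 1955).

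### 3.2 Main results

**Theorem 1 (Stone's lemma after a random linear map).** *Let $b,w$ be positive integers with $d=bw\ge4$. There is a random invertible $d\times d$ matrix $\mathbf U$, with $\|\mathbf U\|\|\mathbf U^{-1}\|\le d^{20b}$, such that for every finite list $V$ in $\mathbb R^d$, every $y$ and every $k$,*
$$\mathbb E\deg_k(\mathbf Uy;\mathbf UV)\le k\,(Cd)^{3w}\log d .$$
*In particular, $w=1$ gives the bound $Ckd^3\log d$.*

**Construction.** Split the coordinates into $b$ consecutive blocks of size $w$. Let $\mathcal G$ be the group of invertible block upper triangular matrices, and let $\Lambda=d^{20}$. Each $U\in\mathcal G$ factors uniquely as
$$U=DN,\qquad D=\operatorname{diag}(\Lambda^{-1}M_1,\dots,\Lambda^{-b}M_b),$$
where $N$ has identity diagonal blocks.

Draw the $M_l$ independently with the law of $GH^{-1}$, for independent standard Gaussian $w\times w$ matrices $G,H$. Condition on $\|M_l\|,\|M_l^{-1}\|\le d^5$ for all $l$. This event has probability at least $1/2$ by Fact 4. Independently, draw the free entries of $N$ uniformly from $[-\frac1{2d},\frac1{2d}]$. This defines $\mathbf U$. As $\|N-I\|\le1/2$, its condition number is at most $3d^{10}\Lambda^{b-1}\le d^{20b}$.

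We also need a slightly wider law. It omits the conditioning and lengthens the interval by the factor $1+d^{-2}$.

Let $dU$ be the product of the Haar measures $|\det M_l|^{-w}dM_l$ and Lebesgue measure on the free entries of $N$. Write $g\in\mathcal G$ as $g_0g_1$, where $g_0$ is its block diagonal part. Then
$$gU=(g_0D)\,(D^{-1}g_1D)N,\tag{2}$$
so $dU$ is invariant under left multiplication. Let $\pi$ and $\pi'$ be the densities, with respect to $dU$, of the law of $\mathbf U$ and of the wider law.

**Lemma 1.** *Let $g\in\mathcal G$ have $\|g\|\le d^5$ and $\|g_0^{-1}\|\le1$. Then $\pi'(gU)\ge\frac14|\det g|^{-w}\pi(U)$ for all $U$.*

*Proof.* The Lebesgue density of $GH^{-1}$ at $M$ is proportional to
$$\int|\det H|^w\exp\big(-\tfrac12\operatorname{tr}H^\top(I+M^\top M)H\big)\,dH\ \propto\ \det(I+MM^\top)^{-w}.$$
Its density with respect to Haar measure is therefore $\varphi(M)\propto|\det M|^w\det(I+MM^\top)^{-w}$. If $\|h^{-1}\|\le1$, then
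$$\det(I+hMM^\top h^\top)=(\det h)^2\det(h^{-1}h^{-\top}+MM^\top)\le(\det h)^2\det(I+MM^\top).$$
Thus $\varphi(hM)\ge|\det h|^{-w}\varphi(M)$, and the diagonal blocks together lose at most the factor $|\det g|^{w}$.

Now let $\pi(U)>0$. For $i<l$, block $(i,l)$ of $D^{-1}g_1D$ equals $\Lambda^{i-l}M_i^{-1}(g_1)_{il}M_l$ and has norm at most $d^{15}/\Lambda$. By (2), each entry of $N$ moves by at most $2d^{16}/\Lambda\le1/(2d^3)$, so it stays in the wider interval. Widening the intervals loses a factor at most $(1+d^{-2})^{d^2/2}<2$. Dropping the conditioning loses at most another factor $2$. □

*Proof of Theorem 1.* We may take $y=0$.

**Step 1: types.** For $v\ne0$, let $j$ be the last index with $|v_j|\ge\|v\|/(4d)$, and put $u(v)=v/v_j$. Then $1\le\|u\|\le4d$. Let $q$ be the number of coordinates in the blocks that precede the block of $j$. Split $u=(u',u^\circ,u'')$ into coordinates $1,\dots,q$, coordinates $q+1,\dots,j$, and the rest. The *type* of $v$ records:

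- the index $j$ and the sign of $v_j$;
- the power $\rho$ of $1+1/d$ with $\rho\le\|u\|<(1+1/d)\rho$;
- the cube of a fixed grid of side $1/(2d)$ that contains $u^\circ$.

Since $u_j=1$, there are at most $Cd^2(\log d)(17d^2)^{w-1}$ types. By the choice of $j$,
$$\|u''\|\le\|u\|/(4\sqrt d)\le\rho/(2\sqrt d).$$

Fix a type. From now on $u(v)=v/v_j$ always refers to its index $j$. Put
$$\rho_1=\rho\sqrt{1-2/d},\qquad \rho_0=\rho_1/\sqrt{1+1/d},\qquad\rho_2=(1+1/d)\rho .$$
Let $\mathcal C$ be the cone of vectors $v$ for which $v_j$ has the given sign, $u^\circ$ lies in the given cube, $\|u''\|\le\rho/(2\sqrt d)$, and $\|u'\|\le\rho_0$.

For each entry $x\ne0$ of $V$, define two subsets of $\mathcal G$.

- $U\in\mathcal E_x$ if $Ux$ has the given type and $x$ is counted in $\deg_k(0;UV)$.
- $U\in\mathcal F_x$ if $Ux\in\mathcal C$ and fewer than $k$ other entries $\tilde x$ satisfy $U\tilde x\in\mathcal C$ and $|(U\tilde x)_j|\le|(Ux)_j|$.

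A given $U$ lies in at most $k$ of the sets $\mathcal F_x$, as one sees by considering the one with the largest $|(Ux)_j|$. Hence
$$\sum_x\int_{\mathcal F_x}\pi'\,dU\le k.\tag{3}$$

**Step 2: shear and stretch.** For $h\in\mathbb R^q$, let $S_h\in\mathcal G$ add $v_jh$ to the first $q$ coordinates of $v$. For $z\in\mathbb R^q$ with $\|z\|\le\rho_0$, let $T_z$ be the upper triangular matrix with positive diagonal such that
$$T_zT_z^\top=I+d\,zz^\top/\rho_0^2 .$$
Extend it by the identity on the other coordinates. Then $\|T_z^{-1}\|\le1$, and both $\|T_z\|$ and $\det T_z$ are at most $\sqrt{1+d}$. For a unit vector $\theta\in\mathbb R^q$, the Cauchy–Schwarz inequality gives
$$\rho_0+|\langle z,\theta\rangle|\le\sqrt{1+1/d}\,\sqrt{\rho_0^2+d\langle z,\theta\rangle^2}=\rho_1\|T_z^\top\theta\| .$$
Comparing support functions in $\mathbb R^q$, we get
$$\mathbb B(0,\rho_0)-z\subseteq T_z\mathbb B(0,\rho_1).\tag{4}$$

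We claim that if $U\in\mathcal E_x$, $h=u'(Ux)$ and $\|z\|\le\rho_0$, then
$$gU\in\mathcal F_x\qquad\text{for }g=S_zT_zS_{-h}.\tag{5}$$
The map $g$ sends $u'$ to $T_z(u'-h)+z$ and fixes all later coordinates. So $gUx\in\mathcal C$.

Suppose that $gU\tilde x\in\mathcal C$ and $|(U\tilde x)_j|\le|(Ux)_j|$. By (4), $\|u'(U\tilde x)-h\|\le\rho_1$. Since $\rho\ge1$,
$$\|u(U\tilde x)-u(Ux)\|^2\le\rho^2\Big(1-\frac2d\Big)+\frac1{4d}+\frac{\rho^2}d<\rho^2\le\|u(Ux)\|^2 .$$
Thus $(Ux)_j\,u(U\tilde x)$ lies in the open ball with center $Ux$ and radius $\|Ux\|$. The vector $U\tilde x$ is this point times a factor in $(0,1]$. The ball is convex and has $0$ on its boundary, so it contains $U\tilde x$. Since $U\in\mathcal E_x$, fewer than $k$ entries $\tilde x$ have this property. This proves (5).

**Step 3: comparison of probabilities.** Every $U$ with $(Ux)_j\ne0$ is uniquely $S_hU_0$ with $u'(U_0x)=0$. Left invariance under the shears gives $dU=dh\,\omega(dU_0)$ for some measure $\omega$. Because $T_zS_h=S_{T_zh}T_z$, left invariance under $T_z$ gives
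$$\int\phi(U_0)\,\omega(dU_0)=(\det T_z)^{-1}\int\phi(T_zU_0)\,\omega(dU_0)\qquad(\phi\ge0).$$
Consequently,
$$\int_{\mathcal F_x}\pi'\,dU\ge(1+d)^{-1/2}\int_{\|z\|\le\rho_0}\int(\mathbf 1_{\mathcal F_x}\pi')(S_zT_zU_0)\,\omega(dU_0)\,dz .$$

For $\|h\|\le\rho_2\le5d$, the matrix $g=S_zT_zS_{-h}$ has norm at most $(1+4d)\sqrt{1+d}\,(1+5d)\le d^5$. The inverses of its diagonal blocks are diagonal blocks of the contraction $T_z^{-1}$. So Lemma 1 and (5) give
$$(\mathbf 1_{\mathcal F_x}\pi')(S_zT_zU_0)\ge\tfrac14(1+d)^{-w/2}\,(\mathbf 1_{\mathcal E_x}\pi)(S_hU_0).$$
Average this over $\|h\|\le\rho_2$, a range that covers all of $\mathcal E_x$. Since $(\rho_2/\rho_0)^q\le4e^{3/2}<18$,
$$\mathbb P(\mathbf U\in\mathcal E_x)\le72\,(1+d)^{(w+1)/2}\int_{\mathcal F_x}\pi'\,dU .$$
When $q=0$, the same argument applies with $g=I$. Summing over $x$ with (3), and then over types, completes the proof. □

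**Remark 1.** The theorem assumes nothing about the points. The block size $w$ trades the number of reverse neighbors against the distortion of distances.

## 4 Analysis of Function Regression

We begin with the Gaussian projection of Zhang and Li (2023). The proofs for this section are in Appendix A.

**Theorem 2 (Gaussian projections).** *For all sufficiently large $n$ and all $d\ge1$,*
$$c\min\Big\{d+\frac{\log n}d,\ \log n\Big\}\le\log\frac{R_n(\mathbf G_d)}{\psi_n}\le C\min\Big\{d+\frac{\log n}d,\ \log n\Big\}.$$
*Moreover, $R_n(\mathbf G_d)\ge c$ whenever $d\ge C\log n$.*

**Remark 2.** Thus $R_n(\mathbf G_d)=\psi_nn^{o(1)}$ if and only if $d\to\infty$ and $d=o(\log n)$. The best $d$ has order $\sqrt{\log n}$. The term $(\log n)/d$ comes from distant points that land near the query, and the term $d$ comes from hubs that survive the projection.

### 4.1 Results for general linear maps

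Let $\mathbf U$ be the matrix of Theorem 1 with $b=w=\lceil(\log n/\log\log n)^{1/3}\rceil$ and $d=w^2$, independent of $\mathbf G_d$.

**Theorem 3 (a better projection).** *For all sufficiently large $n$,*
$$R_n(\mathbf U\mathbf G_d)\le\psi_n\exp\big(C(\log n)^{1/3}(\log\log n)^{2/3}\big).$$

**Remark 3.** By rotation invariance, we may replace $\mathbf U$ by the diagonal matrix of its singular values. The new projection is therefore a Gaussian matrix with randomly rescaled rows. It depends on neither $m$ nor $\alpha$.

**Theorem 4 (all linear maps).** *For all sufficiently large $n$ and every random linear map $\mathbf A$ that is independent of the data, with any target dimension,*
$$R_n(\mathbf A)\ge\psi_n\exp\big(c(\log n)^{1/3}\big).$$
*This already holds for distributions supported in $\mathbb R^p$, for any $p\ge Cn$.*

In particular, no such map brings KNN with preset $k$ within a polylogarithmic factor of $\psi_n$ on $\mathcal P$.

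## 5 Analysis of Supervised Classification

Let $Y\in\{\pm1\}$. Write $L(g)$ for the error rate of $g$ given the training data and $\mathbf A$, and $L_{\rm opt}$ for the Bayes error. The excess error $\mathbb EL(g_{n,k})-L_{\rm opt}$ is at most the square root of the regression risk (Devroye et al., 1996). When $L_{\rm opt}=0$, it is at most the risk itself, since each mistake has $|f_{n,k}-f|\ge1$. Lemma 2 in the appendix therefore gives the following.

**Corollary 1.** *Let $k=\lceil1/\psi_n\rceil$. Use either $\mathbf G_d$ with $d=\lceil\sqrt{\log n}\rceil$ or the map of Theorem 3. Under Assumptions 1 and 2, the excess error is at most $\psi_n^{1/2}n^{o(1)}$. It is at most $\psi_nn^{o(1)}$ when $L_{\rm opt}=0$.*

Without compression, even a data-driven choice of a global $k$ does not help.

**Theorem 5.** *There is a distribution on $\ell_2\times\{\pm1\}$ with $L_{\rm opt}=0$ that lies in $\mathcal P$ after $X$ and $Y$ are multiplied by constants, and that has the following properties.*

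1. *For uncompressed KNN and all large $n$, with probability at least $0.9$, $\min_{1\le k\le n}L(g_{n,k})\ge c$.*
2. *For either classifier in Corollary 1, $\mathbb EL(g_{n,k})\le\psi_nn^{o(1)}$.*

The construction, given in Appendix B, adapts the tree of hubs of Preiss (1979). We arrange for it to be smooth in mean square, to satisfy the lower mass bound, and to defeat all $k$ at once.

### 5.1 Comparison with previous results

Table 1 collects our bounds.

**Table 1:** Worst-case regression risk on $\mathcal P$ with the best preset $k$.

| Linear map | Risk |
|---|---|
| None, or Gaussian with $d\ge C\log n$ | bounded away from $0$ |
| Gaussian with the best $d$ | $\psi_n\exp\Theta((\log n)^{1/2})$ |
| Gaussian with rescaled rows | $\psi_n\exp O((\log n)^{1/3}(\log\log n)^{2/3})$ |
| Any data-independent map | $\psi_n\exp\Omega((\log n)^{1/3})$ |

The bounds of Kabán (2015) and Li and Li (2019) deteriorate as $d$ grows, and Zhang and Li (2023) remove this deterioration for Hölder functions. Our analysis agrees with theirs in that case: when $G_r$ is constant, the reverse degree is not needed in the proof of Lemma 2. Under mean-square smoothness, however, the risk itself deteriorates with $d$.

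Our upper bounds need no entropy condition on normalized differences and no doubling condition. Our lower bounds are worst-case statements, and they use supports with large doubling constants.

## 6 Conclusions

Under a lower mass bound and mean-square smoothness, a projection for KNN has to distort the data enough to remove hubs while keeping neighbors close. We determined this tradeoff for Gaussian matrices, and nearly determined it for all data-independent linear maps. The factor $(\log\log n)^{2/3}$ between Theorems 3 and 4 remains open, as does the best dependence on $d$ in Theorem 1. Our lower bounds do not cover learned maps or a $k$ that varies with the query.

## A Proof of Function Regression

Throughout, $\nu=2\alpha/m<1$ and $t=k/n$. Thus $\psi_n=n^{-\nu/(1+\nu)}$.

### A.1 Proof of the upper bounds

Apply Lemma 2 below with $\mathbf U=I$, $\chi=1$ and $\Delta=5^d$, using (1). Together with the trivial bound $R_n\le4$, this gives the upper bound in Theorem 2.

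For Theorem 3, Theorem 1 allows $\log\Delta+\log\chi\le Cw\log w$. Also $(\log n)/d\le w\log\log n$. Lemma 2 then gives the result. □

### A.2 Proof of the lower bounds

**Balancing.** If $Y$ is a fair sign independent of $X$, the risk is $1/k$. If $t\ge n^{-1/4}$, Lemma 3(i) gives risk at least $ct^\nu\ge c\psi_nn^{\nu/4}$.

Suppose that for every $k$ with $t\le n^{-1/4}$, the worst-case risk is at least $Et^\nu$, where $E\ge1$. A maximum dominates a weighted geometric mean, so $\max\{1/k,Et^\nu\}\ge\psi_nE^{1/(1+\nu)}$. Therefore
$$R_n\ge\psi_n\min\{\sqrt E,\ cn^{\nu/4}\}.\tag{6}$$
It remains to find $E$, assuming $t\le n^{-1/4}$ and $n$ large.

**Theorem 2.** The columns of $\mathbf G_d$ have $\lambda_1^2=\dots=\lambda_d^2=1/d$, in the notation of Section A.3.

If $d\le\sqrt{\log n}$, apply Lemma 3(ii) with $q=d$ and $\eta=3(100t)^{1/d}\le1$. This gives $E=cn^{\nu/(4d)}$.

If $d>\sqrt{\log n}$, apply Lemma 4 with $q=0$ and $w=\min\{d,\frac\nu2\log n\}$. This gives $E=ce^{w/8}/\log n$. In both cases (6) gives the stated bound.

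Finally, let $d\ge C\log n$ and let $t$ be arbitrary. If $t^{-\nu}<N_0$, Lemma 3(i) gives a constant risk. Otherwise use the star distribution with $N=\lfloor t^{-\nu}\rfloor$. It has $O(n)$ atoms, so by Fact 1 all their distances are preserved within $10\%$ with probability at least $1/2$. A tip is at distance $s$ from its hub and at least $\sqrt2s$ from all other atoms. Every tip is then exposed, and (7) gives a constant risk. □

**Theorem 4.** The distributions in Section A.3 lie in $\mathbb R^{p_0}$ with $p_0=O(n)$. Take $p\ge Cn$, and let $\Gamma$ be a $p\times p_0$ matrix with i.i.d. $\mathsf N(0,\frac9{16p})$ entries. By Fact 3, its singular values lie in $[1/2,1]$ except with probability $2e^{-n}$.

On that event, if $(X,Y)$ is in $\mathcal P$, then so is $(\Gamma X,Y/2)$. The risk of $\mathbf A$ on the latter is a quarter of the risk of $\mathbf A\Gamma$ on the former. Risks are at most $4$, so the exceptional event is negligible, and it suffices to treat $\mathbf A\Gamma$.

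Given $\mathbf A$, the columns of $\mathbf A\Gamma$ are i.i.d. centered Gaussian vectors. If they vanish, the neighbors are the first $k$ samples, and the bound in the first case below is immediate. Otherwise, rotating and rescaling the target puts them in the form of Section A.3.

Let $w=\lfloor c_0(\log n)^{1/3}\rfloor$ for a small constant $c_0$. There are two cases.

- *Suppose $\tau_{w^2}\le2^{-w}$.* Take $q=w^2$ and $\eta=2^{-w/2}$. Then $(3/\eta)^q\le e^{Cw^3}\le1/(100t)$. Lemma 3(ii) gives risk at least $c2^{\nu w/2}t^\nu$.
- *Suppose $\tau_{w^2}>2^{-w}$.* Then some $q\in\{w,2w,\dots,w^2\}$ has $\tau_q>\tau_{q-w}/2$. Hence $w\lambda_{q+1}^2\le\tau_{q-w}-\tau_q<\tau_q$. Since $\tau_q>2^{-w}$, we also have $(1+w/\tau_q)^{q/2}e^{w/2}\le e^{Cw^3}\le t^{-\nu}$. Lemma 4 gives risk at least $ce^{w/8}t^\nu/\log n$.

These cases use one cube distribution, with random signs, and $O(\log n)$ star distributions. This list does not depend on $\mathbf A$. Averaging over the list and over $\mathbf A$ gives $E=e^{cw}/(C\log^2n)$, and (6) completes the proof. □

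### A.3 Supporting Lemmas

**Lemma 2.** *Let $\mathbf U$ be a random $d\times d$ matrix, independent of $\mathbf G_d$ and the data, with condition number at most $\chi$. Suppose that $\mathbb E\deg_k(\mathbf Uy;\mathbf UV)\le\Delta k$ for all $y,V,k$, where $\Delta\ge1$. For $\mathbf A=\mathbf U\mathbf G_d$, $k=\lceil1/\psi_n\rceil$ and large $n$, the risk on $\mathcal P$ is at most $C\Delta(\chi n^{3/d})^{2\alpha}\psi_n$.*

*Proof.* Let $r_0=(2t)^{1/m}$. By Assumption 1 and the Chernoff bound, $\mathbb B(X,r_0)$ contains at least $k$ samples except with probability $e^{-k/4}$. By Fact 1, except with probability $2/n$, all samples satisfy
$$e^{-1/2}n^{-2/d}\|X_s-X\|\le\|\mathbf G_d(X_s-X)\|\le2n^{1/d}\|X_s-X\| .$$
Here we used $1+2\sqrt{(\log n)/d}\le2n^{1/d}$. On these events, every selected neighbor is within $r=4\chi n^{3/d}r_0$ of $X$.

Neighbors equal to $X$ cause no bias. Almost surely, all other neighbors have $\mathbf AX_s\ne\mathbf AX$. Let $J$ be their index set. On the events above, Assumption 2 bounds the squared conditional bias by
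$$2G_r(X)^2+\frac2k\sum_{s\in J}G_r(X_s)^2 .$$
If $s\in J$, then fewer than $k$ samples have images strictly closer to $\mathbf AX$ than $\mathbf AX_s$. Exchanging $X$ and $X_s$ in each term gives
$$\mathbb E\sum_{s\in J}G_r(X_s)^2\le\mathbb E\big[G_r(X)^2\deg_k(\mathbf AX;(\mathbf AX_s)_s)\big]\le\Delta k\,r^{2\alpha},$$
where the last step conditions on the data and on $\mathbf G_d$.

The conditional variance is at most $1/k$. So the risk is at most $1/k+4(e^{-k/4}+2/n)+2(1+\Delta)r^{2\alpha}$. Since $r_0^{2\alpha}\le C\psi_n$, the lemma follows. □

For the lower bounds, say that $\mathbf A$ has *spectrum* $\lambda$ if its columns are i.i.d. copies of $\xi\sim\mathsf N(0,\operatorname{diag}(\lambda_i^2))$. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$, finitely many are nonzero, and $\sum_i\lambda_i^2=1$. Write $\tau_q=\sum_{i>q}\lambda_i^2$.

**The cube distribution.** For an integer $T\ge1$, let $s=T^{-1/m}/\sqrt{m+2}$ and $X=s(W+e_{m+I})$. Here $W$ is uniform on $[0,1]^m\subset\mathbb R^m$, and $I$ is independent and uniform on $\{1,\dots,T\}$. Let $Y=\sigma_Is^\alpha/2$ for signs $\sigma_1,\dots,\sigma_T$.

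A ball of radius $r$ about a support point has mass at least $T^{-1}\min\{1,r/(s\sqrt m)\}^m$, and the support has diameter at most $T^{-1/m}$. So Assumption 1 holds. Different cubes are more than $s$ apart, so Assumption 2 holds.

**Lemma 3.** *Average the risk over independent fair signs $\sigma_i$.*

*(i) For any $\mathbf A$ and $T=\lceil20/t\rceil$, the risk is at least $ct^\nu$.*

*(ii) Let $\mathbf A$ have spectrum $\lambda$. Suppose that $q\ge1$, $0<\eta\le1$, $\tau_q\le\eta^2$ and $(3/\eta)^q\le1/(100t)$. For $T=\lceil C\eta/t\rceil$, the risk is at least $c(t/\eta)^\nu$.*

*Proof.* Suppose that at most $k/2$ neighbors come from the cube of the query. Then the squared error, averaged over the signs, is at least $s^{2\alpha}/16\ge cT^{-\nu}$. It suffices to show that this event has probability at least $1/2$.

In (i), that cube holds at most $k/20$ samples in expectation, and Markov's inequality applies.

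In (ii), $\mathbf AX/s$ has the law of $\sqrt{1+\|W\|^2}\,\xi$. Put $C_1=10\sqrt{m+1}$. With probability at least $0.98$, this vector has norm at most $C_1$, and its coordinates after the $q$th have norm at most $C_1\eta$. By Fact 2, this region splits into at most $(3/\eta)^q$ cells of diameter at most $3C_1\eta$.

The $n+1$ points are exchangeable. So the probability that the query falls in a cell holding at most $k$ of them is at most $t(3/\eta)^q\le0.01$. Thus, with probability at least $0.97$, all neighbors are within projected distance $3C_1\eta s$.

Let $W'$ be an independent copy of $W$. By Fact 5, the expected number of samples from the query's cube within that distance is at most
$$\frac nT\cdot3\sqrt e\,C_1\eta\ \mathbb E\|W-W'\|^{-1}\le\frac k{20}.$$
The expectation is finite because $m\ge2$. Markov's inequality finishes the proof. □

**The star distribution.** Let $N_0$ be a fixed power of two with $N_0\ge1600\cdot2^m$, and let $N_0\le N\le t^{-\nu}$. Put $\ell=\lceil(40/(tN))^{1/m}\rceil$ and $T=\ell^m$, so that $40\le TNt\le40\cdot2^m$.

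Place $T$ *hubs* on the grid $\frac1{2\sqrt m\,\ell}\{1,\dots,\ell\}^m$. Give each hub $N$ *tips* at distance $s=c_1t^{1/m}$, each in its own new coordinate direction. Each hub has mass $20t$, so the hubs have total mass at most $800\cdot2^m/N\le1/2$. The tips share the rest equally, so each has mass between $2^{-m}t/80$ and $t/40$. Choose $c_1$ so small that $(4s)^m\le2^{-m}t/80$ and the grid spacing is at least $10s$.

Assumption 1 holds for $r\le4s$ because of the mass of a single atom. For $4s\le r\le1$, a ball about an atom contains at least $(r\ell)^m$ whole stars, each of mass $\ell^{-m}$.

Let $Y=0$ on the tips and $Y=\kappa$ on the hubs, where $\kappa^2=c_2Nt^\nu\le1$. For small $c_2$, Assumption 2 holds with $G_r=0$ for $r<s$ and $G_r=\kappa\mathbf 1_{\rm hubs}$ for $r\ge s$.

Call a tip *exposed* if, after projection, its own hub is strictly closer to it than every other atom. With probability at least $0.8$, a given tip has at most $k/2$ samples and its hub has at least $k$, by the inequalities of Markov and Chebyshev. The estimate at an exposed tip is then at least $\kappa/2$. Hence
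$$\text{risk}\ \ge\ c\,Nt^\nu\ \min_{\text{tips}}\mathbb P(\text{the tip is exposed}).\tag{7}$$

**Lemma 4.** *Let $\mathbf A$ have spectrum $\lambda$. Suppose that $q\ge0$, $w\ge C$, $0<w\lambda_{q+1}^2\le\tau_q$ and $(1+w/\tau_q)^{q/2}e^{w/2}\le t^{-\nu}$. Then for some power of two $N\in[N_0,t^{-\nu}]$, the star distribution has risk at least $ce^{w/8}t^\nu/\log n$.*

*Proof.* Put
$$\theta=\frac w{\tau_q},\quad y_i=\theta\lambda_i^2,\quad a_i=\frac{y_i}{1+y_i},\quad\bar a=\sum_ia_i,\quad Z=\prod_i(1+y_i)^{-1/2}.$$
For $i>q$ we have $y_i\le1$, and these $y_i$ sum to $w$. Hence $\bar a\ge w/2$ and $1/Z\le t^{-\nu}$.

Fix a tip. Put its hub at the origin and use $s$ as the unit of length. The tip projects to a vector $\xi$. Any other atom, at distance $R$ from the hub, projects to $R\xi'$, where $\xi'$ is a copy of $\xi$ independent of it. Say that this atom *blocks* the tip if $\|R\xi'-\xi\|\le\|\xi\|$.

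By Markov's inequality and Fact 5, another tip of the same star blocks with conditional probability at most
$$B(\xi)=Z\exp\Big(\frac\theta2\sum_ia_i\xi_i^2\Big)\ \ge\ Z.$$

Let $\mathcal A=\{\theta\|\xi\|^2\le3\bar a\}$. An atom of the star at grid offset $\mathbf j\ne0$ has $R\ge10\|\mathbf j\|$. The weighted AM–GM inequality gives $(1+R^2y_i)/(1+y_i)\ge R^{2a_i}$. So on $\mathcal A$, this atom blocks with conditional probability at most
$$e^{\theta\|\xi\|^2/2}\prod_i(1+R^2y_i)^{-1/2}\le Z\,(e^{3/2}/R)^{\bar a}\le B(\xi)\,(2\|\mathbf j\|)^{-\bar a}.$$
For large $w$, the last factors sum to at most $1$ over $\mathbf j\in\mathbb Z^m\setminus\{0\}$. On $\mathcal A$, the expected number of blockers is therefore at most $3NB(\xi)$, and
$$\mathbb P(\text{the tip is exposed})\ge\tfrac12\,\mathbb P\big(\mathcal A\cap\{B^{-1}\ge8N\}\big).\tag{8}$$

A Gaussian integral gives
$$\mathbb EB^{-1}=\prod_i\Big(1+\frac{y_i}{1+y_i+y_i^2}\Big)^{1/2}\ge\prod_{i>q}\Big(1+\frac{y_i}3\Big)^{1/2}\ge e^{w/8}.$$
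Under the law of $\xi$ reweighted by $B^{-1}$, the mean of $\theta\xi_i^2$ is $y_i/(1+a_iy_i)\le\frac43a_i$. By Markov's inequality, $\mathcal A$ has reweighted probability at least $1/2$. So $\mathbb E[B^{-1}\mathbf 1_{\mathcal A}]\ge\frac12e^{w/8}$.

On the other hand, $B^{-1}\le t^{-\nu}$, and hence
$$\mathbb E[B^{-1}\mathbf 1_{\mathcal A}]\le8N_0+\sum_N16N\,\mathbb P\big(\mathcal A\cap\{B^{-1}\ge8N\}\big).$$
The sum runs over the $O(\log n)$ powers of two in $[N_0,t^{-\nu}]$. For large $w$, one of its terms is at least $ce^{w/8}/\log n$. Now apply (8) and (7). □

## B Proof of Supervised Classification

We prove Theorem 5.

**Construction.** Since $\nu<1$, we can choose $\gamma>1$ and an integer $Q$ with $\gamma^{-1}-\gamma^{-Q}\ge\nu$. For $j\ge j_0$, let $M_j=2^{\lceil\gamma^j\rceil}$ and $s_j=M_j^{-1/m}$. Take $j_0$ large enough that $s_{j+1}\le s_j/2$.

For each residue class modulo $Q$, grow a tree from the origin. Its generations are indexed by the $j\ge j_0$ in that class. Generation $j$ has $M_j$ nodes, divided evenly among their parents. Each edge into generation $j$ has length $s_j$, and every edge has its own coordinate direction. Squared distances therefore add along paths. Call the limits of infinite branches *ends*. Let $j_1=j_0+Q$, and assign masses and labels as follows.

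- For $j\ge j_1$, each parent of generation $j$ is a *$j$-hub*, with mass $10^4/M_{j-1}$ and label $+1$. The $j$-hubs have total mass $10^4M_{j-Q}/M_{j-1}\le4\cdot10^4s_j^{2\alpha}$.
- Attach to the origin a path of two further orthogonal unit edges. Its middle point $x_+$ has mass $0.9$ and label $+1$. Its last point $x_-$ has mass $\epsilon=2/M_{j_1-1}$ and label $-1$.
- The ends of each tree carry the uniform measure of total mass $\beta$ and have label $-1$. Here $\beta$ makes the total mass one. For large $j_0$ we have $\beta\ge0.05/Q$.

**The assumptions.** Let $x$ be an end or a hub, and let $r\le1$. Let $j$ be the first generation of its tree with $2s_j\le r$. If this is the tree's first generation, $\mathbb B(x,r)$ contains the whole tree. Otherwise $s_{j-Q}>r/2$, and there are two possibilities. Either the ball contains a whole subtree rooted in generation $j-Q$, or $x$ is an earlier hub of mass at least $1/M_{j-Q}$. In all cases the ball has mass at least $\beta(r/2)^m$. The atoms $x_\pm$ have constant mass.

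A $j$-hub is at distance at least $s_j$ from every end. For $r<1$, let $G_r$ equal $2$ on the $j$-hubs with $s_j\le r$, and $0$ elsewhere. For $r\ge1$, let $G_r=1$. Then $G_r$ satisfies the pointwise inequality in Assumption 2, and $\mathbb EG_r^2\le Cr^{2\alpha}$.

The support is bounded. So multiplying $X$, and then $Y$, by small constants puts the distribution in $\mathcal P$. These rescalings do not change the classifiers, and Lemma 2 gives part 2.

**Large $k$.** With probability tending to one, $x_-$ has at most $2\epsilon n$ samples and $x_+$ has at least $0.85n$. Every $k\ge6\epsilon n$ then misclassifies $x_-$, because most of its neighbors are copies of $x_+$.

**All other $k$.** If $k<6\epsilon n$, choose $j\ge j_1$ with $12n/M_j\le k<12n/M_{j-1}$.

Call a node of generation $j$ *crowded* if its subtree holds more than $4n/M_j$ samples. At most a quarter of these nodes are crowded.

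Call a $j$-hub *deficient* if it has fewer than $12n/M_{j-1}$ samples. By Chebyshev's inequality, this has probability at most $4M_{j-1}/(10^4n)$. So more than half of the $j$-hubs are deficient with probability at most $8M_{j-1}/(10^4n)$. These probabilities sum to less than $0.02$ over all $j$ with $M_{j-1}<12n$.

Outside these events, for each such $j$, at least a quarter of the ends of the relevant tree lie below an uncrowded node of generation $j$ whose parent is not deficient. Consider such an end. Apart from the parent, every support point outside that node's subtree is strictly farther from the end than the parent is. The parent has at least $k$ samples, and the subtree has at most $k/3$. So the end is misclassified.

Hence $L(g_{n,k})\ge\min\{\epsilon,\beta/4\}$ for all $k$ simultaneously, with probability at least $0.9$ for large $n$. □

## C Useful Facts

**Fact 1** (chi-square tails; see Dasgupta and Gupta, 2003). For a unit vector $u$, $0<r\le1$ and $\delta>0$,
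$$\mathbb P(\|\mathbf G_du\|\le r)\le(r^2e^{1-r^2})^{d/2},\qquad\mathbb P(\|\mathbf G_du\|\ge1+\delta)\le e^{-d\delta^2/2}.$$

**Fact 2** (volume bound). For $\eta\le1$, the unit ball of $\mathbb R^q$ is covered by at most $(3/\eta)^q$ balls of radius $\eta$.

**Fact 3** (Davidson and Szarek, 2001). For $p\ge p_0$, all singular values of a standard Gaussian $p\times p_0$ matrix are within $\sqrt{p_0}+\delta$ of $\sqrt p$, except with probability $2e^{-\delta^2/2}$.

**Fact 4.** The conditioning event in the construction of $\mathbf U$ has probability at least $1/2$.

*Proof.* Let $G$ be a standard Gaussian $w\times w$ matrix. Markov's inequality for the squared Frobenius norm gives $\mathbb P(\|G\|>4d)\le w^2/(16d^2)$. The norm of each row of $G^{-1}$ has the law of $1/|\mathsf N(0,1)|$, so $\mathbb P(\|G^{-1}\|>8d\sqrt w)\le w/(8d)$. Over the $2b$ matrices these bounds sum to at most $3/8$. Finally, $32d^{5/2}\le d^5$ for $d\ge4$. □

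**Fact 5.** For $\xi\sim\mathsf N(0,\operatorname{diag}(\lambda_i^2))$, a fixed vector $x$ and $\theta>0$,
$$\mathbb Ee^{-\theta\|\xi-x\|^2/2}=\prod_i(1+\theta\lambda_i^2)^{-1/2}\exp\Big(-\frac{\theta x_i^2}{2(1+\theta\lambda_i^2)}\Big).$$
If $\sum_i\lambda_i^2=1$, taking $x=0$ and $\theta=r^{-2}$ gives $\mathbb P(\|\xi\|\le r)\le\sqrt e\,r$.
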